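# The Complexity of Solving a System of Equalities under the Nonsingularity Assumption of Noninterior Continuation Methods

Claude

*Autonomous unpublished manuscript*

Noninterior continuation methods solve $f(w)=0$ by following the solutions of $f(w)+\mu w=0$ as $\mu$ decreases to zero. They have been analyzed under the assumption that $f'(w)+\mu I$ is invertible for all $w$ and all $\mu>0$. We show that this assumption leaves the problem almost as hard as exhaustive search. Suppose in addition that the regularized solutions are unique and lie in the unit cube, and that $f$ is 1-Lipschitz there. For each fixed $n\ge8$, every randomized algorithm then needs $\Omega(\varepsilon^{-(n-7)})$ evaluations in the worst case to reach residual $\varepsilon$. Grid search uses $O(\varepsilon^{-n})$ evaluations, and $P_0$-functions need only $O(\log^n(1/\varepsilon))$. The proof rests on a reformulation: any smooth homotopy from the identity with a compact zero set and no turning points becomes, with three more variables, a system that satisfies the assumption everywhere and has the same path. For systems with condition bound $\kappa$ on a fixed cube, we also obtain a lower bound polynomial in $\kappa$ for $n\ge4$. For $n\ge5$, finding either an approximate solution of such a system or a point where the regularized solutions escape is $\mathrm{PPAD}\cap\mathrm{PLS}$-complete.

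## 1. Introduction

This paper concerns the cost of solving the system
$$f_{\mathcal I}(w)\le0,\qquad f_{\mathcal E}(w)=0,\tag{1}$$
where $f:\mathbb R^n\to\mathbb R^n$ is continuously differentiable and $\mathcal I,\mathcal E$ partition $\{1,\dots,n\}$.

Noninterior continuation and smoothing methods were developed for complementarity problems [1, 2] and later carried over to (1) [3–5]. They smooth the inequalities, add a regularizing term, and apply Newton's method while driving a parameter $\mu$ to zero. When $\mathcal I$ is empty, the equation they follow is
$$f(w)+\mu w=0.\tag{2}$$
We work with this case throughout. Our lower bounds pass to (1), with $n$ replaced by the number of equalities, by appending inequalities $w_i\le0$ in new variables.

The usual hypothesis in complementarity theory is that $f$ is a $P_0$-function [6, 7]: for all $w\ne w'$ there is an index $i$ with $w_i\neq w_i'$ and $(w_i-w_i')(f_i(w)-f_i(w'))\ge0$. Zhu and Hao [5] require only the following consequence of that hypothesis.

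**Assumption 1.** The matrix $f'(w)+\mu I$ is nonsingular for every $w\in\mathbb R^n$ and every $\mu>0$.

They announce global linear convergence, and they prove that accumulation points of their iterates are solutions. This leaves open whether Assumption 1 allows any method to be efficient. Example 1 below shows that their iterates can diverge even when the solution is unique and nondegenerate. We therefore also grant the algorithm a unique and bounded path.

**Assumption 2.** For every $\mu\ge0$, equation (2) has exactly one solution, and it lies in $[-1,1]^n$.

We prove the following results.

1. Every smooth homotopy from the identity of $\mathbb R^d$ whose zero set is compact and has no turning points can be rewritten as a system in $\mathbb R^{d+3}$ satisfying both assumptions (Theorem 5). One evaluation of the system uses one evaluation of the homotopy and its Jacobian.
2. Suppose both assumptions hold and the derivatives of orders $1,\dots,k$ are bounded by one on the unit cube. For fixed $k$ and fixed $n\ge8$, the randomized complexity of reaching residual $\varepsilon$ lies between $\Omega(\varepsilon^{-(n-7)/k})$ and the grid search bound $O(\varepsilon^{-n/k})$ (Theorem 11). For $P_0$-functions in the same class it is polylogarithmic in $1/\varepsilon$ (Proposition 9).
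3. Suppose both assumptions hold and $f(0)$, $f'$, $f''$ and $(f'+\mu I)^{-1}$, $\mu\ge0$, are bounded by $\kappa$ on $[-2,2]^n$. For $n\ge4$, the complexity at accuracy $1/\kappa$ is $\kappa^{\Theta(1)}$ (Proposition 8 and Theorem 12). Continuation is thus optimal up to the exponent.
4. Under these bounds, with $\kappa$ in binary and without Assumption 2, one can ask for an approximate solution or for a point where the solutions of (2) leave a fixed cube. For $n\ge5$ this problem is $\mathrm{PPAD}\cap\mathrm{PLS}$-complete (Theorem 14).

The closest earlier lower bounds are those of Hirsch, Papadimitriou and Vavasis [8] and of Chen and Teng [9] for general Brouwer problems, which impose no condition on the Jacobian. The technique of hiding a long path comes from that work and from local search [10, 11], and hiding a small bump is classical [12]. Nested bisection is known to give polylogarithmic bounds in fixed dimension for contractions [13], and related bounds hold under monotonicity conditions [14]. The recent lower bounds in [15, 16] concern other classes and use a dimension that grows with the number of queries. The class $\mathrm{PPAD}\cap\mathrm{PLS}$ captures gradient descent [17], and we use its characterization by the end-of-potential-line problem [13, 18]. Conditions like Assumption 1 also occur in the study of global injectivity. Excluding a closed real half-axis from the spectrum forces injectivity in the plane [19], but not in high dimension [20].

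The difficulty is that a hidden path must be joined to an uninformative background, and an ordinary cutoff creates negative eigenvalues in the transition zone. Our main tool is a cutoff that avoids them. It uses a planar map whose image lies in a half-plane and whose Jacobian has no real eigenvalue.

Section 2 constructs the cutoff and proves the reformulation. Section 3 records two standard algorithms for comparison. Section 4 proves the lower bounds, and Section 5 proves completeness.

We write $\|\cdot\|$ for the maximum norm and the induced norms of linear and multilinear maps, $|\cdot|$ for the Euclidean norm, and $B_R=[-R,R]^n$. Variable subscripts denote partial derivatives. An *$\varepsilon$-solution* is a point with $\|f(w)\|\le\varepsilon$. We fix a $C^\infty$ function $\sigma$ with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$ and $0\le\sigma'\le2$. We put
$$X(c)=\sigma(2c+2).$$
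Thus $X(c)=0$ for $c\le-1$, $X(c)=1$ for $c\ge-1/2$, and $0\le X'\le4$.

## 2. Equivalent Reformulation of a Continuation Problem

We begin with the planar map $h=(u,v)$ defined by
$$u(r,\zeta)=-\operatorname{arsinh}(\zeta e^{r}),\qquad v(r,\zeta)=1-\sqrt{\zeta^2+e^{-2r}}.\tag{3}$$

**Lemma 3.** *Let $\mu$ be any real number.*

*(i) We have $h(0,0)=0$ and $v(r,\zeta)<1-|\zeta|$.*

*(ii) The determinant $D_\mu=\det(h'+\mu I)$ is positive everywhere. On each bounded set, $D_\mu/(1+|\mu|)^2$ is bounded below by a positive constant independent of $\mu$. The lower right entry $T_\mu$ of $(h'+\mu I)^{-1}$ satisfies*
$$\big|(|\mu|-1)\,T_\mu\big|\le1.\tag{4}$$

*(iii) If $h(r,\zeta)+\mu(r,\zeta)=(0,y)$, then $\zeta=e^{-r}\sinh\mu r$ and $r$ has the sign of $y$. In particular, $y=0$ implies $r=\zeta=0$.*

*Proof.* Part (i) is immediate. Put $q=(\zeta^2+e^{-2r})^{1/2}$, $a=-\zeta/q$ and $b=e^{-r}/q>0$, so that $a^2+b^2=1$. Then
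$$h'=\begin{pmatrix}a&-1/q\\ b^2q&a\end{pmatrix},\qquad D_\mu=(\mu+a)^2+b^2,\qquad T_\mu=\frac{\mu+a}{D_\mu}.$$
The statements about $D_\mu$ follow, because $|a|<1$ and $b$ is bounded below on bounded sets. Moreover $D_\mu=\mu^2+2a\mu+1\ge(|\mu|-1)^2$ and $D_\mu\ge(\mu+a)^2$. These two inequalities give (4).

In (iii), the first equation gives $\zeta=e^{-r}\sinh\mu r$ and hence $q=e^{-r}\cosh\mu r$. The second equation becomes
$$y=1-e^{-r}(\cosh\mu r-\mu\sinh\mu r).$$
The right side vanishes at $r=0$. Its derivative is $e^{-r}((1+\mu^2)\cosh\mu r-2\mu\sinh\mu r)$, which is positive. □

This map already shows why something like Assumption 2 is needed.

*Example 1.* Let $f(r,z)=h(r,z+4)$. By Lemma 3, $f$ satisfies Assumption 1 and has the unique, nondegenerate zero $(0,-4)$. The second component of $f(w)+w$ is always less than $-3$.

Start the algorithm of [5] at $w^0=0$ with $\mu_0>\max\{1,|f(0)|\}$ and $\beta=\sqrt2$. Each new iterate $w^{j+1}$ satisfies $|f(w)+\mu w|\le\beta\mu$ both for $\mu=\mu_j$ and for $\mu=\mu_{j+1}$. By convexity in $\mu$, it does so for all intermediate values. The inequality is impossible at $\mu=1$, so $\mu_j>1$ for every $j$. Theorem 6 of [5] says that $\mu_j\to0$ whenever the iterates have an accumulation point. Hence $|w^j|\to\infty$.

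We now define the cutoff. Let $p:\mathbb R^d\times\mathbb R\to[0,3]$ and $g:\{p<3\}\to\mathbb R^d$ be $C^2$ functions of $(x,\tau)$. Suppose that $g=0$ where $\tau\le1/2$, and that for some $M\ge1$,
$$\|g_x\|\le\tfrac12,\qquad \|g\|\,\|p_x\|\le M\qquad\text{on }\{p<2\}.\tag{5}$$
Choose $0<\delta\le1/(16M)$. For $w=(x,\tau,r,z)\in\mathbb R^{d+3}$, write $p=p(x,\tau)$ and $\zeta=z-p$, and define
$$c=v(r,\zeta)-p,\qquad f(w)=\begin{pmatrix}\delta\,\big(x-X(c)\,g(x,\tau)\big)\\ \delta(\tau-1)\\ u(r,\zeta)\\ c\end{pmatrix}.\tag{6}$$
Since $c<1-p$, the factor $X(c)$ vanishes near every point with $p\ge2$. There we interpret $X(c)g$ as zero. Thus $f$ is defined everywhere and is as smooth as $p$, $g$ and $\sigma$.

**Lemma 4.** *The map (6) has the following properties for every $\mu\ge0$.*

*(i) At every point of $\mathbb R^{d+3}$,*
$$\det(f'+\mu I)\ge2^{-d}(\delta+\mu)^{d+1}D_\mu(r,\zeta)>0.\tag{7}$$

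*(ii) Every solution of (2) has $\tau=\delta/(\delta+\mu)$. If $\tau<1/2$, then $x=0$. If $\tau\ge1/2$, then $p<2$ and $x=\tau g(x,\tau)$. If $p=0$, then $r=z=0$.*

*(iii) Conversely, $(x,\tau,0,0)$ solves (2) whenever $\tau=\delta/(\delta+\mu)$, $p(x,\tau)=0$ and $x=\tau g(x,\tau)$.*

*Proof.* (i) The $\tau$-row of $f'+\mu I$ has the single nonzero entry $\delta+\mu$, on the diagonal. Delete this row and its column. The $(r,z)$-block is $h'+\mu I$, so the full determinant is $(\delta+\mu)D_\mu\det S$, where $S$ is the Schur complement in the variable $x$.

To compute $S$, take a variation $\dot x$ and put $\dot p=p_x\dot x$. Choose $(\dot r,\dot z)$ so that the last two linearized equations vanish. With $\dot\zeta=\dot z-\dot p$, these equations read
$$(h'+\mu I)(\dot r,\dot\zeta)^T=(0,(1-\mu)\dot p)^T.$$
Hence $\dot z=\theta\dot p$ with $\theta=1+(1-\mu)T_\mu$, and $0\le\theta\le2$ by (4). The last equation also says that $\dot c=-\mu\dot z$. Therefore
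$$S=(\delta+\mu)I-\delta X(c)g_x+\delta\mu\theta X'(c)\,g\,p_x .$$
By (5),
$$\|S-(\delta+\mu)I\|\le\delta/2+8\delta\mu M\le(\delta+\mu)/2 .$$
Every eigenvalue of $S$ thus has real part at least $(\delta+\mu)/2$, which proves (7).

(ii) Equation (2) is equivalent to
$$\tau=\frac{\delta}{\delta+\mu},\qquad x=\tau X(c)g,\qquad h(r,\zeta)+\mu(r,\zeta)=(0,(1-\mu)p).\tag{8}$$
If $\tau<1/2$, then $X(c)g=0$ and so $x=0$.

If $\tau\ge1/2$, then $\mu\le\delta\le1/16$. Lemma 3(iii) gives $r\ge0$ and $0\le\zeta\le1$, so $z\le4$ and $c=-\mu z\ge-1/4$. Hence $X(c)=1$ and $p<1-c<2$.

If $p=0$, Lemma 3(iii) gives $r=z=0$.

(iii) At such a point $c=0$ and $X(c)=1$, so (8) holds. □

**Theorem 5.** *Let $H:\mathbb R^d\times\mathbb R\to\mathbb R^d$ be $C^\infty$, with $H(x,\tau)=x$ for $\tau\le1/2$. Suppose that*
$$Z=\{(x,\tau):0\le\tau\le1,\ H(x,\tau)=0\}$$
*lies in $[-1,1]^{d+1}$ and that $H_x$ is nonsingular on $Z$. Then there are $\delta>0$ and a $C^\infty$ map $f:\mathbb R^{d+3}\to\mathbb R^{d+3}$ satisfying Assumptions 1 and 2 such that, for every $\mu\ge0$,*
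$$f(w)+\mu w=0\iff \tau=\frac{\delta}{\delta+\mu},\quad H(x,\tau)=0,\quad r=z=0.\tag{9}$$
*The value $f(w)$ is given by an explicit formula in $w$, $H(x,\tau)$, $H_x(x,\tau)$ and two constants.*

*Proof.* For $\rho>0$ put
$$p=3\sigma\Big(\frac{|H|^2}{\rho^2}+\sigma(|x|^2-d)+\sigma\Big(\frac{-\tau}{\rho}\Big)+\sigma\Big(\frac{\tau-1}{\rho}\Big)\Big).$$
Then $p=0$ on $Z$. The set $\{p<3\}$ lies in the compact set where $|H|\le\rho$, $|x|^2\le d+1$ and $-\rho\le\tau\le1+\rho$. These compact sets decrease to $Z$ as $\rho\downarrow0$.

Near $Z$ define $g=(x-H_x^{-1}H)/\tau$, with $g=0$ for $\tau\le1/2$. This function is smooth, and $g_x=0$ on $Z$. For sufficiently small $\rho$, it is therefore defined on $\{p<3\}$ and satisfies (5) for some $M$.

Define $f$ by (6). Lemma 4(i) gives Assumption 1. Since $x=\tau g$ is equivalent to $H=0$, parts (ii) and (iii) give (9).

Finally, compactness and the implicit function theorem show that the number of zeros of $H(\cdot,\tau)$ is locally constant on $[0,1]$. This number is one at $\tau=0$, so Assumption 2 holds. □

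*Remark 6.* The normalizations in Theorem 5 can always be arranged for a homotopy from the identity with compact zero set, by rescaling space and reparametrizing $\tau$. Conversely, Assumptions 1 and 2 with a nondegenerate solution give such a homotopy, namely $tf(w)+(1-t)w$. Up to three variables, requiring nonsingularity on the whole space is thus no more restrictive than requiring it along the path.

## 3. Algorithms

The two upper bounds in this section use standard ideas. We prove them because the lower bounds are measured against them, and because the first is needed in Section 5.

For $\kappa\ge1$, call a $C^2$ map $f$ *$\kappa$-conditioned* if
$$\|f(0)\|,\ \ \|f'(w)\|,\ \ \|f''(w)\|,\ \ \|(f'(w)+\mu I)^{-1}\|\ \le\ \kappa\qquad(w\in B_2,\ \mu\ge0).\tag{10}$$
Put $G_t(w)=tf(w)+(1-t)w$. For $0<t\le1$, its zeros are the solutions of (2) with $\mu=(1-t)/t$.

**Algorithm 7** (short-step continuation).

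*Step 0.* Choose $0<\eta\le1/(64\kappa^5)$. Set $K=\lceil5\kappa/\eta\rceil$, $w^0=0$ and $j=0$.

*Step 1.* If $j=K$ or $\|w^j\|>3/2$, stop.

*Step 2.* With $t=(j+1)/K$, set $w^{j+1}=w^j-G_t'(w^j)^{-1}G_t(w^j)$. Increase $j$ by one and return to Step 1.

**Proposition 8.** *Let $f$ be $\kappa$-conditioned.*

*(i) If $j<K$, $\|w\|\le3/2$ and $\|G_{j/K}(w)\|\le\eta$, then Step 2 applied to $w$ gives $w^+\in B_2$ with $\|G_{(j+1)/K}(w^+)\|\le\eta/2$.*

*(ii) Under Assumption 2, a $1/\kappa$-solution can be found with $O(\kappa^6)$ evaluations of $f$ and $f'$.*

*Proof.* On $B_2$ we have $\|f(w)-w\|\le5\kappa$ and $\|(G_t')^{-1}\|\le4\kappa^2$. For $t\ge1/(2\kappa+2)$, the second bound follows from (10). For smaller $t$, it follows from $\|G_t'-I\|\le1/2$.

The residual of $w$ at $t=(j+1)/K$ is thus at most $2\eta$. A Newton step from residual $e\le2\eta$ has length at most $4\kappa^2e$. By Taylor's theorem, it leaves residual at most $8\kappa^5e^2\le e/4$. This proves (i).

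Repeated Newton steps at the same $t$ have total length at most $1/6$, so they converge to a zero of $G_t$. Under Assumption 2 this zero lies in $B_1$, and therefore $\|w^+\|\le7/6$. The algorithm then runs until $j=K$. Taking $\eta=1/(64\kappa^5)$ proves (ii). □

For $P_0$-functions there is a shortcut: nested bisection, as used for contractions in [13].

**Proposition 9.** *Let $f$ be a $P_0$-function that satisfies Assumption 2 and is 1-Lipschitz on $B_1$. For $0<\varepsilon\le1$, an $\varepsilon$-solution can be found with $(Cn^2\log(2/\varepsilon))^n$ evaluations of $f$, where $C$ is an absolute constant.*

*Proof.* Put $\mu=\varepsilon/2$ and $G(w)=f(w)+\mu w$. It suffices to find the zero of $G$ to within $\varepsilon/2$. We first show that, with $\omega=(\mu/2)^{2n}$,
$$\max_i\,(x_i-y_i)(G_i(x)-G_i(y))\ge\omega\|x-y\|^2\qquad(x,y\in B_1).\tag{11}$$

For $x\ne y$ let $\theta_l=(\mu/2)^l\|x-y\|$. Some interval $[\theta_{l+1},\theta_l)$ with $0\le l<n$ contains none of the numbers $|x_i-y_i|$. Obtain $y'$ from $y$ by replacing $y_i$ with $x_i$ whenever $|x_i-y_i|<\theta_{l+1}$. The $P_0$ property for $x,y'$ gives an index $i$ with $|x_i-y_i|\ge\theta_l$ and
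$$(x_i-y_i)(G_i(x)-G_i(y))\ge\mu|x_i-y_i|^2-\theta_{l+1}|x_i-y_i|\ge\mu\theta_l^2/2 .$$
This proves (11).

Call $y\in B_1$ *$j$-solved* if $(t-y_i)G_i(y)\ge0$ for all $t\in[-1,1]$ and all $i\le j$. For prescribed coordinates beyond the $j$th, such a point exists by Brouwer's theorem and is unique by (11). The $n$-solved point is the zero of $G$.

Let $y$ be $j$-solved, and let $x$ be $(j-1)$-solved with the same coordinates beyond the $j$th. The terms of (11) with $i\ne j$ are nonpositive, so
$$\omega\|x-y\|^2\le(x_j-y_j)(G_j(x)-G_j(y))\le(x_j-y_j)G_j(x).$$
Consequently $\omega\|x-y\|\le\min\{|G_j(x)|,\,2|x_j-y_j|\}$.

To find $y$ to within $\eta$, bisect on $x_j$. At each step, recursively compute $\tilde x\in B_1$ within $\eta'=\omega\eta/5$ of $x$. If $|G_j(\tilde x)|\le2\eta'$, then $\|\tilde x-y\|\le\eta$ and we stop. Otherwise $G_j(\tilde x)$ has the sign of $G_j(x)$ and selects a half-interval containing $y_j$. After $O(\log(1/(\omega\eta)))$ steps, $\tilde x$ is within $\eta$ of $y$.

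Every accuracy in the recursion is at least $(\omega/5)^n\varepsilon/2$. Each of the $n$ nested bisections therefore has $O(n^2\log(2/\varepsilon))$ steps. □

## 4. Lower Bounds on the Number of Evaluations

A *query* may be made anywhere in $\mathbb R^n$. It returns the germ of $f$ there, and in particular all derivatives. Computation between queries is free. The *complexity* of a class is the least $Q$ for which some randomized algorithm, using at most $Q$ queries, outputs an $\varepsilon$-solution with probability at least $1/2$ for every map in the class.

Let $\mathcal A_k(n)$ be the class of $C^\infty$ maps that satisfy Assumptions 1 and 2 and have $\|f^{(j)}\|\le1$ on $B_1$ for $1\le j\le k$. Both assumptions are preserved when $f$ is multiplied by a positive constant. They are also preserved when equations $w_i=0$ in new variables are appended.

Our lower bounds use the following random path. Given integers $d\ge1$ and $N\ge3$, put
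$$\tau_i=\frac12+\frac{i}{4N},\qquad\rho=\frac1{8N},\qquad\delta=\frac1{5000\,dN}.\tag{12}$$
Let $\gamma_0=0$, and let $\gamma_1,\dots,\gamma_N$ be independent and uniform in $[-1,1]^d$. Define
$$\gamma(\tau)=\sum_{i=1}^N(\gamma_i-\gamma_{i-1})\,\sigma\big(4N(\tau-\tau_{i-1})\big),\qquad p(x,\tau)=3\sigma\Big(\frac{|x-\gamma(\tau)|^2}{\rho^2}\Big).\tag{13}$$
Then $\gamma=0$ for $\tau\le1/2$, and $\gamma=\gamma_N$ for $\tau\ge3/4$. Moreover $\|\gamma\|\le1$ and $\|p_x\|\le96dN$.

**Lemma 10.** *Let $s\ge0$, and let $f^\gamma$ be a family of maps whose variables include $(x,\tau)$. Suppose that at every point $w$ with $|x-\gamma_N|>s$:*

*(a) the germ of $f^\gamma$ is obtained by a fixed rule from $w$ and the germ of $\gamma$ at $\tau$;*

*(b) if also $|x-\gamma(\tau)|>\rho$, this germ is that of a map $f^0$ independent of $\gamma$.*

*Call $w$ final if $|x-\gamma_N|\le s$, or if $\tau\ge3/4$ and $|x-\gamma_N|\le\rho$. An algorithm making at most $N-3$ queries outputs a final point with probability at most $1/4+Ns^d$.*

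*Proof.* Fix the algorithm's random choices and count its output as one more query. Let $i(\tau)$ be the least $i\in\{0,\dots,N\}$ with $\tau<\tau_i$, or $N$ if there is none. The germ of $\gamma$ at $\tau$ depends only on $\gamma_0,\dots,\gamma_{i(\tau)}$.

Consider a simulated run in which query number $l$ is answered by rule (a) if $i(\tau)\le l+1$, and by $f^0$ otherwise. In this run, query $l$ depends only on $\gamma_0,\dots,\gamma_l$. Call it *bad* if $|x-\gamma_N|\le s$, or if $i(\tau)\ge l+2$ and $|x-\gamma(\tau)|\le\rho$.

The first event has probability at most $s^d$, because $l<N$. In the second case, $\gamma(\tau)$ is a convex combination of two knots independent of the query. One weight is at least $1/2$, so the first coordinate of $\gamma(\tau)$ has conditional density at most one. The second event thus has probability at most $2\rho$.

With probability at least $1-N(s^d+2\rho)$, no query is bad. In that event the real and simulated runs coincide. The output has number $l\le N-2$, and $i(\tau)=N$ for $\tau\ge3/4$, so the output is not final. □

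For the main theorem we use a version of the cutoff that works for every real shift, negative ones included. This lets us add a term that cancels $\mu w$ along the path. The part of $f$ that steers the path can then be made arbitrarily small.

**Theorem 11.** *Fix $n\ge8$ and $k\ge1$. As $\varepsilon\downarrow0$, the complexity of $\mathcal A_k(n)$ is $\Omega(\varepsilon^{-(n-7)/k})$ and $O(\varepsilon^{-n/k})$. The lower bound remains true if $f'$ is also required to be nonsingular everywhere.*

*Proof.* For the upper bound, query a grid in $B_1$ with mesh proportional to $\varepsilon^{1/k}$. The Taylor polynomials of degree $k-1$ then approximate $f$ to within $\varepsilon/2$. Output a point where the approximation has norm at most $\varepsilon/2$. Such a point exists by Assumption 2.

For the lower bound, take $n=d+6$ with $d\ge2$ even. Odd $n$ is handled by appending one variable. Let $s>0$ be small, put $N=\lfloor s^{-d}/8\rfloor$, and use (12) and (13).

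*A map without real eigenvalues.* Let $J$ be the $d\times d$ block diagonal matrix with blocks $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. For $\xi=(x,r,z,\alpha,\beta)\in\mathbb R^{d+4}$, put $c=v(r,z)-p(x,\tau)$ and
$$F(\xi,\tau)=\begin{pmatrix}\delta J\big(x-X(c)\gamma(\tau)\big)\\ u(r,z)\\ v(r,z)+p-2\beta\\ \beta-p\\ -\alpha\end{pmatrix}.\tag{14}$$
Observe that $c$ is the third entry plus twice the fourth.

We claim that $F_\xi+mI$ is nonsingular everywhere for every real $m$. Let $\dot\xi$ lie in its kernel, and put $\dot p=p_x\dot x$. The last two rows give
$$\dot\beta=\frac{\dot p}{1+m^2},\qquad\dot\alpha=\frac{m\,\dot p}{1+m^2}.$$
The second and third rows then give
$$(h'+mI)(\dot r,\dot z)^T=\Big(0,\ \frac{1-m^2}{1+m^2}\,\dot p\Big)^T.$$
By (4), $|\dot z|\le(1+|m|)(1+m^2)^{-1}|\dot p|\le2|\dot p|$. The observation about $c$ yields $\dot c=-m(\dot z+2\dot\alpha)$, and hence $|\dot c|\le3|m||\dot p|$.

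The first row is
$$(mI+\delta J)\dot x=\delta X'(c)\,\dot c\,J\gamma .$$
Since $(mI+\delta J)^{-1}=(mI-\delta J)/(m^2+\delta^2)$, we have $|m|\,\|(mI+\delta J)^{-1}\|\le2$. Therefore
$$\|\dot x\|\le24\,\delta\|p_x\|\,\|\dot x\|\le\tfrac12\|\dot x\|.$$
So $\dot x=0$, and the preceding equations give $\dot\xi=0$. This proves the claim.

*The hard system.* Fix a $C^\infty$ function $\lambda$ on $\mathbb R$ with $\lambda(\tau)=(1-\tau)/\tau$ for $\tau\ge1/2$. Put
$$\varphi(x)=\frac{s^k}{3}\,\sigma\Big(\frac{|x-\gamma_N|^2}{s^2}\Big),\qquad f(\xi,\tau,y)=\begin{pmatrix}\eta F(\xi,\tau)-\lambda(\tau)\xi\\ \tau-1\\ \varphi(x)+\eta\tanh y\end{pmatrix}.\tag{15}$$
Here $0<\eta\le s^k/6$ is so small that the derivatives of $\eta F$ up to order $k$ are bounded by one on $B_1$, for all choices of the knots. Such an $\eta$ exists by compactness. The $j$th derivative of $\varphi$ is $O(s^{k-j})$. Hence the derivatives of $f$ of orders $1,\dots,k$ are bounded on $B_1$ by a constant $C=C(n,k)$.

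In the order $\tau,\xi,y$, the matrix $f'+\mu I$ is block triangular. Its diagonal blocks are
$$1+\mu,\qquad\eta(F_\xi+mI),\qquad\mu+\eta\operatorname{sech}^2y,$$
where $m=(\mu-\lambda(\tau))/\eta$. It is therefore nonsingular everywhere for all $\mu\ge0$.

*The path.* Equation (2) is equivalent to
$$\tau=\frac1{1+\mu},\qquad F(\xi,\tau)+m\xi=0,\qquad\varphi(x)+\eta\tanh y+\mu y=0.$$

If $\mu\le1$, then $m=0$ and $F=0$. This gives $c=0$, then $x=\gamma(\tau)$, and then $p=0$.

If $\mu>1$, then $\gamma(\tau)=0$. This gives $(mI+\delta J)x=0$, so again $x=\gamma(\tau)$ and $p=0$.

In both cases the last two rows of (14) force $\alpha=\beta=0$, and Lemma 3(iii) forces $r=z=0$. Conversely, these values solve the equation for $\xi$.

For $\mu\le1/3$ we have $x=\gamma_N$, so $y=0$. For $\mu>1/3$ the last equation has a unique solution, and $|y|\le\varphi(x)/\mu\le1$. Thus Assumption 2 holds and $f/C\in\mathcal A_k(n)$.

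*The number of queries.* Take $s=(7C\varepsilon)^{1/k}$. If $|x-\gamma_N|>s$, the last component of $f/C$ is at least $s^k/(6C)>\varepsilon$. Every $\varepsilon$-solution is therefore final.

Where $|x-\gamma_N|>s$, the function $\varphi$ is locally the constant $s^k/3$. Where $|x-\gamma(\tau)|>\rho$, we have locally $p=3$ and $X(c)=0$. So Lemma 10 applies. An algorithm with $N-3$ queries succeeds with average probability at most $3/8$. The complexity is thus $\Omega(s^{-d})=\Omega(\varepsilon^{-d/k})$, and $d\ge n-7$. □

The next result applies from dimension four onward, and its instances are polynomially conditioned.

**Theorem 12.** *Let $n\ge4$.*

*(i) For $\kappa$-conditioned $C^\infty$ maps satisfying Assumptions 1 and 2, the complexity of finding a $1/\kappa$-solution is $\Omega(\kappa^{1/8})$ as $\kappa\to\infty$.*

*(ii) The complexity of $\mathcal A_1(n)$ is $\Omega(\varepsilon^{-1/3})$ as $\varepsilon\downarrow0$.*

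*Proof.* It suffices to treat $n=4$. Take $d=1$ in (12) and (13), and put $g=\gamma(\tau)/\tau$, extended by zero for $\tau\le1/2$. Then (5) holds with $M=192N$, and $\delta\le1/(16M)$.

Define $f$ by (6). By Lemma 4, it satisfies both assumptions, and the solutions of (2) are $(\gamma(\tau),\tau,0,0)$ with $\tau=\delta/(\delta+\mu)$.

On $B_2$ we have $f=O(1)$, $f'=O(N^2)$ and $f''=O(N^4)$. By (7) and Lemma 3(ii), $\det(f'+\mu I)$ is at least a constant multiple of $\delta^2(1+\mu)^4$ there. The cofactors are $O(N^6(1+\mu)^3)$. Hence $f$ is $C_1N^8$-conditioned for an absolute constant $C_1$, which we take to be at least $20000$.

If $\|f(w)\|\le\delta/4$, then $\tau\ge3/4$ and $c\ge-1/4$. The latter inequality implies $p<2$, so $|x-\gamma_N|<\rho$ and $w$ is final. Lemma 10 with $s=0$ shows that more than $N-3$ queries are needed to find such a point.

For (i), take $N=\lfloor(\kappa/C_1)^{1/8}\rfloor$, so that $1/\kappa\le\delta/4$. For (ii), divide $f$ by a constant multiple of $N^2$ to place it in $\mathcal A_1(4)$. The accuracy $\delta/4$ then becomes $\Theta(N^{-3})$. □

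*Remark 13.* Theorem 12(ii) rules out a uniform linear rate under Assumptions 1 and 2 when $n\ge4$. No method with a bounded number of evaluations per iteration can guarantee residual $C\theta^j$ after $j$ iterations, with $C$ and $\theta<1$ depending only on $n$ and the Lipschitz constant on $B_1$.

The hard maps satisfy Assumption 1 on the whole space. They are not coercive, however, and their derivative bounds hold only on a fixed cube containing the path. We leave open the complexity for coercive maps, the dimensions two and three, and the exact exponents.

## 5. Completeness for PPAD ∩ PLS

We finally consider maps given by programs, and we drop Assumption 2. The problem CONTINUATION has as input rational numbers $\kappa\ge1$ and $\varepsilon>0$ in binary, together with a program that evaluates $f$ and $f'$ to any requested precision within a given polynomial time bound. The map $f$ is promised to be $\kappa$-conditioned. The task is to find $w\in B_2$ and $\mu\ge0$ such that
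$$\|f(w)+\mu w\|\le\varepsilon,\qquad\text{and either }\mu=0\text{ or }\|w\|\ge3/2.\tag{16}$$
The two alternatives are the two ways in which Algorithm 7 can stop.

We use the following form of the end-of-potential-line problem. A graph has nodes $(i,j)$, with layers $0\le i\le N$ and labels $0\le j<N$, where $N$ is given in binary. Edges join consecutive layers and form a partial matching between them. A Boolean circuit returns the neighbors of any node. Exactly one edge meets layer $0$, at $(0,0)$. The task is to find another node of degree one.

This is the grid formulation of Göös et al. [18] with a first and a last layer added, padded with isolated nodes. By their theorem $\mathrm{EOPL}=\mathrm{PPAD}\cap\mathrm{PLS}$, it is complete for that class.

**Theorem 14.** *For each fixed $n\ge5$, the promise problem CONTINUATION is $\mathrm{PPAD}\cap\mathrm{PLS}$-complete. That is, it reduces in polynomial time to a problem in $\mathrm{PPAD}$ and to a problem in $\mathrm{PLS}$, and every problem in their intersection reduces to it. Hardness holds for maps satisfying Assumption 1 on all of $\mathbb R^n$.*

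*Proof. Reduction to PPAD.* For $w\in B_{3/2}$ put
$$y=w-f(w),\qquad1+\mu=\max\{1,2\|y\|/3\},\qquad\Psi(w)=\frac{y}{1+\mu}.$$
Then $\Psi$ is an $O(\kappa)$-Lipschitz self-map of $B_{3/2}$, and $f(w)+\mu\Psi(w)=w-\Psi(w)$. If $\|w-\Psi(w)\|\le\varepsilon/(4\kappa)$, the pair $(\Psi(w),\mu)$ satisfies (16) with residual at most $\varepsilon/2$. This leaves room for the error in evaluating $f$. Finding such an approximate fixed point is in PPAD [21].

*Reduction to PLS.* Use Algorithm 7 with $\eta=\min\{1/(64\kappa^5),\varepsilon/(5\kappa)\}$. The states are pairs $(j,w)$ with $0\le j\le K$ and $w$ on a dyadic grid in $B_2$. Call a state *valid* if $\|G_{j/K}(w)\|$, computed with error at most $\eta/16$, is at most $3\eta/4$.

An invalid state has value $-1$ and neighbor $(0,0)$. A valid state has value $j$. It is its own neighbor if Step 1 stops, and otherwise its neighbor is the rounded result of Step 2. By Proposition 8(i), polynomially many bits suffice to make this neighbor valid.

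A local maximum is therefore valid and has $j=K$ or $\|w\|>3/2$. In the first case $\|f(w)\|\le\eta$. In the second, put $t=j/K$. Then $\eta\ge\|w\|-5\kappa t$, so $t\ge1/(5\kappa)$. Dividing $G_t(w)$ by $t$ gives (16).

*Hardness.* It suffices to treat $n=5$. Use (12) with $d=2$. In this proof take $\sigma(t)=6t^5-15t^4+10t^3$ on $[0,1]$. This function is only $C^2$, which suffices for Lemma 4.

For an edge from $(i,j)$ to $(i+1,j')$, put $a=j/N$, $a'=j'/N$ and $t=4N(\tau-\tau_i)\in[0,1]$. Represent the edge by the planar curve
$$\big(a+(a'-a)\sigma(4t-2),\ \ a+(a'-a)\sigma(4t-1)\big).\tag{17}$$
Its first coordinate is $a$ for $t\le1/2$, and its second is $a'$ for $t\ge1/2$. Distinct edges between the same two layers thus stay at distance at least $1/N$.

Joining these curves along a maximal path $\ell$ with at least one edge gives a curve $\gamma_\ell$ on an interval $I_\ell$. Extend it by a constant to $-\infty$ if $\ell$ meets layer $0$, and to $+\infty$ if $\ell$ meets layer $N$. Let $\Delta_\ell(\tau)$ be the distance from $\tau$ to the finite endpoints of $I_\ell$, taken to be infinite if there are none. On the tube where $\tau\in I_\ell$ and $|x-\gamma_\ell(\tau)|<\rho$, put
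$$p=3\sigma\Big(\frac{|x-\gamma_\ell(\tau)|^2}{\rho^2}+\sigma\big(2-32N\Delta_\ell(\tau)\big)\Big),\qquad g=\frac{\gamma_\ell(\tau)}{\tau},$$
with $g=0$ for $\tau\le1/2$. Outside the tubes put $p=3$.

The tubes are disjoint, and $p=3$ near their finite ends, so $p$ is $C^2$. Condition (5) holds with $M=384N$, and $\delta\le1/(16M)$. Define $f$ by (6). It satisfies Assumption 1 by Lemma 4(i). As in Theorem 12, (7) and Cramer's rule give the bounds (10), even on $B_3$, for some $\kappa=N^{O(1)}$.

To evaluate $f$ and $f'$ at a point, first locate $\tau$ among the layers. The only relevant edge is the one leaving the label nearest to $Nx_1$ if $t\le1/2$, and the one entering the label nearest to $Nx_2$ otherwise. Beyond the first and last layers, use the adjacent pair of layers in the same way. A bounded number of circuit calls finds this edge and the degrees of its ends. Evaluation on $B_3$ thus takes polynomial time.

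Take $\varepsilon=1/(100N\kappa^3)$, and let $(w,\mu)$ satisfy (16). Newton's method for (2), started at $w$ with this fixed $\mu$, takes a residual $e\le\varepsilon$ to at most $\kappa^3e^2/2\le e/2$. It therefore converges to an exact solution $w^*=(x,\tau,r,z)$ with $\|w-w^*\|\le2\kappa\varepsilon\le1/(50N)$. By Lemma 4(ii), $0<\tau\le1$ and $x=\gamma_\ell(\tau)$ for some $\ell$.

If $\mu=0$, then $\tau=1$, so $\ell$ ends in layer $N$ and $x$ records the label of that end.

Otherwise $\|w^*\|>1$, which forces $(r,z)\ne0$ and hence $p(x,\tau)>0$. It follows that $\Delta_\ell(\tau)<1/(16N)$. Thus $\tau$ is within $1/(16N)$ of a finite endpoint $\tau_i$ of $I_\ell$. By (17), $x=(j/N,j/N)$, where $(i,j)$ is the corresponding end of $\ell$.

In both cases, rounding the coordinates of $w$ to the nearest layer and label gives a node of degree one other than $(0,0)$. □
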